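# Hybrid Kernel SVGD Can Collapse to Two Points Without Variance Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid kernel Stein variational gradient descent (h-SVGD) uses one kernel to drive particles towards a target and another to push them apart. We ask whether the second kernel still keeps the particles apart when the two are RBF kernels of different bandwidths, and we show that it need not. We work in continuous time, with smooth strongly log-concave targets of bounded Hessian and fixed kernels that are sufficiently wide relative to the target. On the line, if the repulsive bandwidth is the smaller one, the mean field flow converges to exactly two Dirac masses from every non-atomic initial distribution of finite variance, including the target itself. The required width does not depend on the initial distribution. If the repulsive bandwidth is the larger one, and the kernels are wide enough for the given number of particles, then all particles but the two outermost merge. In higher dimensions, under coordinate symmetry and for bounded, compactly supported initial densities, a smaller repulsive bandwidth forces the mass onto a hypersurface. For isotropic Gaussian targets and suitably normalised kernels, the variance is nearly exact in all three cases.

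## 1 Introduction

Stein variational gradient descent (SVGD) approximates a target density $\pi$ by a system of interacting particles (Liu & Wang, 2016). Its velocity field is the sum of a kernel average of the score and a kernel repulsion. In high dimensions the particles tend to underestimate the variance of $\pi$ (Zhuo et al., 2018; Ba et al., 2022), so the repulsion is commonly judged by whether it restores the variance.

The theory of SVGD rests largely on the decrease of the Kullback-Leibler (KL) divergence (Liu, 2017). This gives weak convergence of the mean field flow (Lu et al., 2019), finite particle rates (Banerjee et al., 2025) and local rates in strong norms for Riesz kernels (Chizat et al., 2026). Carrillo et al. (2026) study the limit of narrow kernels. All of these works use a single kernel.

The hybrid variant, h-SVGD, uses a driving kernel $k_1$ and a separate repulsive kernel $k_2$ (D'Angelo et al., 2021). MacDonald et al. (2025) proved that its mean field equation is well posed. For $k_2=ck_1$ they identified the fixed point $\rho^*\propto\pi^{1/c}$ and showed that the KL divergence to $\rho^*$ decreases. In that case a flow with finite initial divergence cannot approach a singular measure. For two RBF kernels of different bandwidths on the line, they exhibited a fixed point for one specially constructed target and left the general theory open.

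In this work we ask whether the repulsive kernel still keeps the particles apart once the bandwidths differ. For strongly log-concave targets with bounded Hessian and sufficiently wide kernels, our contributions are as follows.

* On the line, with the repulsive bandwidth smaller by any fixed ratio, the mean field flow converges to two Dirac masses from every non-atomic initial distribution of finite variance. The KL divergence, if initially finite, grows linearly in time.
* On the line, $N$ particles merge for either sign of the mismatch. A smaller repulsive bandwidth leaves two clusters and at most one other particle, for every $N\ge4$. A larger one merges the $N-2$ inner particles, under a width condition depending on $N$.
* In higher dimensions, under symmetry and support assumptions, a smaller repulsive bandwidth makes every limit point of the flow live on a nearly spherical hypersurface.
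* For isotropic Gaussian targets and suitably normalised kernels, the variance is nearly exact in each case. Variance diagnostics therefore miss the collapse.

To our knowledge, the first result is the first global convergence theorem for mean field h-SVGD with non-proportional kernels. Atomic steady states and minimisers are known for interaction energies (Fellner & Raoul, 2010; Carrillo et al., 2017), but no such energy is known here. We use cross ratios instead. Their conservation under sinusoidal fields is due to Watanabe & Strogatz (1994) and Marvel et al. (2009). The use of a signed third or Schwarzian derivative is classical in one-dimensional dynamics (Lloyd, 1979; de Melo & van Strien, 1993). What is new is that h-SVGD has this structure, and that it enters the region where the structure applies from arbitrary initial data.

Section 2 gives the background, Section 3 states the results and Section 4 gives examples. Proofs are in Appendix A.

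## 2 Background

### 2.1 Notation

The target is $\pi\propto e^{-V}$ on $\mathbb R^d$. We write $\mathcal P_2$ for the probability measures with finite second moment and $W_2$ for the Wasserstein distance. The RBF kernel is $k_{\rm RBF}(x,y;h)=\exp(-|x-y|^2/(2h))$. Divided differences are written $f[x_0,\dots,x_n]$. Such a difference equals $f^{(n)}(\xi)/n!$ for some $\xi$ in the convex hull of the nodes.

### 2.2 Reproducing Kernel Hilbert Spaces

Let $K(z)=e^{-|z|^2/2}$ and $\varphi(z)=zK(z)$. For $d=1$, let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x-y)$, with norm $\|\cdot\|$. Then $\|K\|=\|\varphi\|=1$, and every $f\in\mathcal H$ satisfies
$$f(y)=\langle f,K(\cdot-y)\rangle,\qquad f'(0)=\langle f,\varphi\rangle,\qquad \|f\|_{C^3(\mathbb R)}\le C\|f\|.$$

### 2.3 Hybrid Kernel Stein Variational Gradient Descent

The velocity field generated by $\rho$ is
$$v_\rho(x)=\int\big(-k_1(y,x)\nabla V(y)+\nabla_yk_2(y,x)\big)\,d\rho(y).$$
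The h-SVGD flow is defined by
$$\partial_tX_t(x)=v_{\rho_t}(X_t(x)),\qquad X_0(x)=x,\qquad \rho_t=(X_t)_\#\rho_0.\tag{1}$$
An empirical $\rho_0$ gives the $N$-particle system. We call $\rho_0$ a *fixed point* if $\rho_t=\rho_0$ for all $t$.

Under (A1) and (B1) below, and for $\rho_0\in\mathcal P_2$, equation (1) has a unique global solution. It is $C^1$ in time, and $X_t(x)-x$ is bounded on bounded time intervals (MacDonald et al., 2025, following Lu et al., 2019). The velocity has bounded derivatives in $x$, so $X_t$ is a diffeomorphism. On the line it preserves order.

## 3 Theoretical Results

### 3.1 Definitions and Assumptions

We use the following assumptions. The second is needed only in Section 3.4.

**(A1)** $V\in C^\infty(\mathbb R^d)$ and $mI\preceq\nabla^2V\preceq\Lambda mI$ for some $m>0$ and $\Lambda\ge1$. Without loss of generality, $\min V=V(0)=0$.

**(A2)** $V$ and $\rho_0$ are invariant under permutations and sign changes of the coordinates.

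**(B1)** $k_1=k_{\rm RBF}(\cdot,\cdot\,;h_1)$ and $k_2=c\,k_{\rm RBF}(\cdot,\cdot\,;h_2)$ for constants $c,h_1,h_2>0$.

Define
$$\theta=\frac{h_1}{h_2},\qquad \gamma=c\theta,\qquad \varepsilon^2=\frac{c}{mh_2}.$$
Here $\theta$ measures the mismatch and $\gamma$ the effective strength of the repulsion. The parameter $\varepsilon$ is small when the kernels are wide or the target is concentrated. For $\pi=\mathcal N(0,\sigma^2I)$ we take $m=\sigma^{-2}$ and $\Lambda=1$.

The results are stated in the original units. In the proofs we measure length in units of $\sqrt{h_1}$ and time in units of $h_2/c$, and put $U(x)=V(\sqrt{h_1}\,x)/\gamma$. Then $\varepsilon^{-2}I\preceq\nabla^2U\preceq\Lambda\varepsilon^{-2}I$, and the velocity becomes $v=u+r$, where
$$u(x)=-\int K(x-y)\nabla U(y)\,d\rho(y),\qquad r(x)=\int\psi(x-y)\,d\rho(y),\qquad \psi(z)=ze^{-\theta|z|^2/2}.\tag{2}$$

### 3.2 Mean Field Limit on the Line

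Our main result describes the long time behaviour when the repulsive kernel is the narrower one.

**Theorem 3.1.** *Assume (A1) and (B1), with $d=1$ and $h_2<h_1$. There are $\varepsilon_0,C>0$, depending only on $\theta$ and $\Lambda$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and every non-atomic $\rho_0\in\mathcal P_2$.*

1. *As $t\to\infty$, $\rho_t$ converges in $W_2$ to a fixed point*
$$\rho_\infty=w\delta_a+(1-w)\delta_b,\qquad a<b,\qquad C^{-1}\le w\le1-C^{-1}.$$
2. *If $\mathrm{KL}(\rho_0\,\|\,\pi)<\infty$, then $\mathrm{KL}(\rho_t\,\|\,\pi)/t$ converges to a positive limit.*
3. *If $\pi=\mathcal N(0,\sigma^2)$, then $|\mathrm{Var}(\rho_\infty)/(\gamma\sigma^2)-1|\le C\varepsilon^2$.*

The mechanism is the identity $K'''+3K'=-z^3K$. In the units of (2) it gives
$$(v'''+3v')(x)=\int(x-y)^3K(x-y)U'(y)\,d\rho(y)+\int(\psi'''+3\psi')(x-y)\,d\rho(y).\tag{3}$$
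The first integrand is non-positive unless $y$ lies between $0$ and $x$. The second is close to $3(1-\theta)$ when $x$ and $y$ are near the mode. A fixed sign in (3) makes a cross ratio of any four trajectories monotone, which forces some of them to merge.

To bring all trajectories near the mode, we use a substitute for the KL divergence in which the entropy is replaced by the logarithm of an interquantile range. Part 3 reflects the moment matching property of linear kernels (Liu & Wang, 2018), which wide kernels inherit approximately.

Fixed points are atomic at every width. The final step of the proof is the analyticity argument of Fellner & Raoul (2010).

**Proposition 3.2.** *Assume (A1) and (B1), with $d=1$ and $h_2<h_1$. For every $\varepsilon>0$, each fixed point in $\mathcal P_2$ has finite support.*

### 3.3 Finite Particle Regime

For finitely many particles we can treat both signs of the mismatch.

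**Theorem 3.3.** *Assume (A1) and (B1), with $d=1$ and $h_1\ne h_2$. There are $\varepsilon_0,C>0$, depending only on $\theta$ and $\Lambda$, such that the following hold for all $N\ge4$ and all initial particles $x_1<\dots<x_N$.*

1. *Let $h_2<h_1$ and $\varepsilon\le\varepsilon_0$. Then $\liminf_{t\to\infty}(x_N-x_1)>0$. For every $\alpha>0$ and all large $t$, at most one particle is farther than $\alpha$ from both $x_1(t)$ and $x_N(t)$.*
2. *Let $h_2>h_1$ and $N\varepsilon^2\le\varepsilon_0^2$. Then $x_{N-1}(t)-x_2(t)\to0$.*

*If $\pi=\mathcal N(0,\sigma^2)$, then for large $t$ the error $|\mathrm{Var}(\rho_t)/(\gamma\sigma^2)-1|$ is at most $C\varepsilon^2$ in the first case and at most $CN\varepsilon^2$ in the second.*

In both cases the $N$ particles asymptotically occupy at most three locations. In the first case, increasing $N$ does not help.

### 3.4 Higher Dimensions

Two points form a sphere in $\mathbb R$, and this description extends to symmetric problems in $\mathbb R^d$. Assumption (A2) holds, for example, when $\pi$ and $\rho_0$ each have i.i.d. symmetric coordinates.

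**Theorem 3.4.** *Assume (A1), (A2) and (B1), with $d\ge2$ and $h_2<h_1$. Let $\rho_0$ have a bounded density, and let $R\ge1$ satisfy*
$$\rho_0\big(|x|\le R\sqrt{\gamma/m}\big)=1,\qquad \rho_0\big(|x|\ge R^{-1}\sqrt{\gamma/m}\big)\ge\tfrac12.$$
*There are $\varepsilon_0,C>0$, depending only on $d,\theta,\Lambda,R$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

1. *The supports of $\rho_t$ are uniformly bounded. Every weak limit point as $t\to\infty$ is supported on a hypersurface $\{f(\omega)\omega:|\omega|=1\}$, where $f>0$ is Lipschitz and $\max f/\min f\le1+C\varepsilon^2$.*
2. $\liminf_{t\to\infty}\mathrm{KL}(\rho_t\,\|\,\pi)/t>0$.
3. *If $\pi=\mathcal N(0,\sigma^2I)$, then $\rho_t$ has covariance $F_t\gamma\sigma^2I$, with $|F_t-1|\le C\varepsilon^2$ for large $t$.*

## 4 Examples

### 4.1 Gaussian Target

Take $\pi=\mathcal N(0,1)$ and start from $\rho_0=\pi$. Fix any $\theta>1$ and set $c=1/\theta$, so that $\gamma=1$ and $\varepsilon^2=1/h_1$. For large $h_1$, Theorem 3.1 and symmetry give $\rho_t\to\frac12(\delta_{-a}+\delta_a)$. The condition $v(a)=0$ reads
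$$1-e^{-2a^2/h_1}=\frac2{h_1}e^{-2a^2/h_2},$$
and $a^2=1+O(1/h_1)$. Thus h-SVGD turns the exact target into a fair coin with the correct mean and almost the correct variance. With $\theta=1$, the same initial distribution does not move.

### 4.2 Concentrated Posteriors

Suppose that a posterior on the line has a potential made of $n$ smooth terms, each with second derivative in $[m_1,\Lambda m_1]$. Then we may take $\varepsilon^2=c/(nm_1h_2)$. Hence for every fixed pair of kernels (B1) with $h_2<h_1$, two-point collapse occurs once $n$ is large enough, from every non-atomic initial distribution in $\mathcal P_2$.

## 5 Conclusion

For wide RBF kernels and strongly log-concave targets, an arbitrarily small bandwidth mismatch can make h-SVGD degenerate while the variance stays nearly correct. On the line, a smaller repulsive bandwidth gives global convergence to two points.

The results concern continuous time and fixed bandwidths, so they do not cover the median heuristic. We have not computed $\varepsilon_0$ or bounded the time to collapse. It remains open whether the flow converges for narrower kernels, and whether the symmetry assumption in Theorem 3.4 can be removed.

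## A Proofs

We work in the units of (2), where variance $\varepsilon^2$ corresponds to variance $\gamma/m$ in the original units. The factor in (B1) no longer appears, and from now on $c$ and $C$ denote positive constants depending only on $\theta$ and $\Lambda$. Unless stated otherwise, $\varepsilon$ is small in terms of $\theta$ and $\Lambda$. The time implied by "for large $t$" may depend on the solution. Until the proof of Theorem 3.4, $d=1$.

For $\rho\in\mathcal P_2$, define
$$E=\int U\,d\rho,\quad S=\int\min(y^2,1)\,d\rho,\quad F_0=\int KU'\,d\rho,\quad F_1=\int\varphi U'\,d\rho,\quad \beta=\|u+\varphi\|.$$
Put $v_*=\psi-\varphi$, which is $O(x^3)$ at the origin. Note that $U'(y)$ has the sign of $y$ and that $S\le2\varepsilon^2E$. Since $\langle f,u\rangle=-\int fU'\,d\rho$ for $f\in\mathcal H$, we have $u(0)=-F_0$ and $u'(0)=-F_1$. Therefore
$$\beta^2=\|u\|^2-2F_1+1,\qquad |F_0|\le\beta,\qquad |F_1-1|\le\beta,\qquad \|v-v_*\|_{C^3}\le C(\beta+\sqrt S).\tag{4}$$

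**Lemma A.1.** *Let $\theta>0$ and $n_j=\int_{j\le|y|<j+1}|U'|\,d\rho$ for $j\ge1$. Then*
$$\sup_jn_j\le C\|u\|,\qquad S\le C\varepsilon^2\|u\|,\qquad \int U'r\,d\rho\le C\|u\|.$$

*Proof.* The function $f_j(y)=K(y-j)-K(y+j)$ has the sign of $y$, and $|f_j|\ge c$ on $\{j\le|y|<j+1\}$. For finitely many $a_j\ge0$, Schur's test gives $\|\sum a_jf_j\|^2\le C\sum a_j^2$. Pairing with $u$ and using duality in $\ell^2$ gives $(\sum n_j^2)^{1/2}\le C\|u\|$. Hence
$$\rho(|y|\ge1)\le\varepsilon^2\sum_j n_j/j\le C\varepsilon^2\|u\|,\qquad \int_{|y|<1}y^2\,d\rho\le C\varepsilon^2F_1\le C\varepsilon^2\|u\|.$$
Finally, $\psi$ is odd, so
$$\int U'r\,d\rho=\frac12\iint(U'(x)-U'(y))\psi(x-y)\,d\rho\,d\rho\le C\varepsilon^{-2}S.\qquad\square$$

**Lemma A.2.** *Let $\theta>1$. There are constants $\eta\in(0,1/4)$ and $\kappa\in(0,1)$ with the following property. Let $p<q$ satisfy*
$$\rho(y<p)\le\eta\le\rho(y\le p),\qquad \rho(y>q)\le\eta\le\rho(y\ge q).\tag{5}$$
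*Put $\ell=q-p$ and $D=\int U'v\,d\rho-v[p,q]$. Then $D\le-\frac12\beta^2+C\varepsilon^2$. If $\ell<\kappa\varepsilon$, then also $D\le-\varepsilon^2$.*

*Proof.* We have $\int U'u\,d\rho=-\|u\|^2$, so Lemma A.1 gives $D\le-\|u\|^2+C(1+\|u\|)$. Both claims follow when $\beta$ exceeds a large constant. We may therefore assume $\|u\|\le C$, so that $S\le C\varepsilon^2$ and $n_j\le C$. Put
$$G=\int(\varphi-\psi)U'\,d\rho,\qquad\text{so that}\qquad 0\le G\le F_1\le C.$$

*Step 1: the repulsive term.* Let $Q(x,y)=\psi(x-y)-\psi(x)+K(x)\psi(y)$. This function is smooth, vanishes on both axes, and is odd under $(x,y)\mapsto(-x,-y)$. Using $\theta>1$ in the third case,
$$|Q(x,y)|\le C\begin{cases}|x||y|(|x|+|y|),&|x|,|y|<1,\\ |x|,&|x|<1\le|y|,\\ |y|\,|v_*(x)|,&|y|<1\le|x|,\\ e^{-|x-y|}+e^{-|x|},&|x|,|y|\ge1.\end{cases}$$
By Cauchy-Schwarz, $\int_{|x|<1}x^2|U'|\,d\rho\le C\sqrt{F_1G}$. Integrate $|Q|$ against $|U'(x)|\,d\rho(x)\,d\rho(y)$. The four regions contribute at most $C(\sqrt{GS}+S)$, $CS$, $CG\sqrt S$ and $CS\sup_jn_j$, respectively. Also $|F_0\int\psi\,d\rho|\le\beta\, C\sqrt S$. Hence
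$$\int U'r\,d\rho\le F_1-G+C(\varepsilon\beta+\varepsilon\sqrt G+\varepsilon^2).$$

*Step 2: the quantile term.* The interval $[p,q]$ has mass at least $1/2$, so it meets $[-2\sqrt S,2\sqrt S]$. Thus $v[p,q]=v'(\xi)$ with $|\xi|\le\ell+C\varepsilon$. We have $v'(0)=1-F_1+O(S)$, and (4) gives
$$|v'(\xi)-v'(0)|\le C\big(\xi^2+(\beta+\varepsilon)|\xi|\big).$$
Combining the two steps with (4) and Young's inequality,
$$D\le-\tfrac12(\beta^2+G)+C_1(\varepsilon^2+\ell^2),\tag{6}$$
where $C_1\ge1$ does not depend on $\eta$.

*Step 3: the choice of $\eta$ and $\kappa$.* Suppose that $\ell\le\varepsilon$ and $D>-\varepsilon^2$. Then $\beta^2+G\le6C_1\varepsilon^2$. The positive measure $\nu=\varphi U'\rho$ has mass $F_1\in[3/4,2]$, and
$$G=\int\big(1-e^{-(\theta-1)y^2/2}\big)\,d\nu.$$
Hence $\nu(|y|\ge B\varepsilon)\le1/4$ for a constant $B\ge1$ independent of $\eta$. With $\kappa=(4\Lambda)^{-1/2}$ we also have $\nu(|y|\le\kappa\varepsilon)\le1/4$. After a reflection, we may assume $\nu([\kappa\varepsilon,B\varepsilon])\ge1/8$. It follows that
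$$\rho(y\ge\kappa\varepsilon)\ge\frac1{8\Lambda B^2},\qquad \int_{y>0}KU'\,d\rho\ge\frac1{8B\varepsilon}.$$
Since $|F_0|\le1$, we get $\int_{y<0}K|U'|\,d\rho\ge1/(16B\varepsilon)$. The region $y\le-64B\varepsilon$ contributes at most $F_1/(64B\varepsilon)\le1/(32B\varepsilon)$ to this integral. On the rest, $|U'|\le64\Lambda B/\varepsilon$. Thus $\rho(y<0)\ge1/(2048\Lambda B^2)$.

Fix $\eta=1/(4096\Lambda B^2)$. Then (5) forces $p<0$ and $q\ge\kappa\varepsilon$, so $\ell\ge\kappa\varepsilon$. This proves the second claim.

For the first claim, (5) gives $\eta\min(\max(p^2,q^2),1)\le S\le C\varepsilon^2$. Hence $\ell\le C\varepsilon$, and (6) applies. $\square$

**Lemma A.3.** *Let $\theta>1$ and $\Phi(x)=\int(e^{xy}-1)K(y)U'(y)\,d\rho(y)$. For every $\varepsilon>0$ there is $R_0\ge1$, independent of $\rho$, such that*
$$e^{x^2/2}v(x)\le\tfrac18-F_0-\tfrac12\Phi(x)\qquad(x\ge R_0).\tag{7}$$
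*For small $\varepsilon$, $R_0$ depends only on $\theta$, and there is a constant $C_2$ such that*
$$\operatorname{sgn}(x)\,e^{x^2/2}v(x)\le-\tfrac14+C_2\beta^2\qquad(|x|\ge R_0).\tag{8}$$

*Proof.* Let $g(z)=ze^{-(\theta-1)z^2/2}$. Then
$$e^{x^2/2}v(x)=-F_0-\Phi(x)+\int e^{xy}K(y)g(x-y)\,d\rho(y).$$
Let $Y=\max(1,4\varepsilon^2\|g\|_\infty)$ and $x\ge Y$. The integrand of $\Phi(x)$ is non-negative. For $y\ge Y$, the last integrand above is at most half of it, since $e^{xy}\le2(e^{xy}-1)$ and $U'(y)\ge4\|g\|_\infty$. For $y<Y$, the last integrand is at most $e^{xY}\sup_{z\ge x-Y}g(z)$, which tends to zero as $x\to\infty$. This proves (7), and $Y=1$ for small $\varepsilon$.

The function $\Phi$ is non-decreasing, and $\Phi(1)=-e^{1/2}u(1)-F_0\ge1-C\beta$. So the right side of (7) is at most $-\frac38+C\beta\le-\frac14+C_2\beta^2$. Reflection gives the case $x\le-R_0$. $\square$

**Lemma A.4 (Confinement).** *Let $\theta>1$, and let $\rho_0\in\mathcal P_2$ have no atom of mass greater than $1/2$. Let $p_t<q_t$ be trajectories started at points satisfying (5). Then:*

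1. *For large $t$, $E\le C$ and $q_t-p_t\ge c\varepsilon$.*
2. $\sup_{t,x}\big(|X_t(x)|-|x|\big)<\infty$.
3. *There is a constant $C_*$ such that every trajectory eventually stays in $J=[-C_*\varepsilon,C_*\varepsilon]$.*

*Proof.* The condition on atoms ensures $p_0<q_0$. Order is preserved, so (5) holds at all times. Define
$$L=E-\log(\ell/\varepsilon),\qquad\text{so that}\qquad \dot L=D.$$
By (5), $\max(|p|,|q|)\le C\varepsilon\sqrt E$. Therefore
$$L\ge\max\{E/2-C,\ -\log(\ell/\varepsilon)\}.\tag{9}$$

*Step 1: distant trajectories.* Put
$$\Psi(x)=\int_0^{|x|}e^{s^2/2}\,ds,\qquad Z(t)=\sup_{0\le s\le t}\int_s^t\big(C_2\beta^2-\tfrac18\big)\,dt'.$$
The function $Z\ge0$ is locally Lipschitz. Almost everywhere, $\dot Z\ge C_2\beta^2-\frac18$, with equality where $Z>0$, and $\dot Z=0$ where $Z=0$. By (8), $\Psi(X_t(x))-Z(t)$ decreases at rate at least $1/8$ whenever it exceeds $\Psi(R_0)$. Hence
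$$\Psi(X_t(x))\le Z(t)+\max\{\Psi(R_0),\ \Psi(x)-t/8\}.\tag{10}$$

*Step 2: a bound on $\mathcal L=L+Z/(2C_2)$.* Where $Z>0$, Lemma A.2 gives $\dot{\mathcal L}\le C\varepsilon^2-1/(16C_2)\le-\varepsilon^2$. It also gives $\dot{\mathcal L}\le-\varepsilon^2$ at almost every time when $Z=0$ and either $\beta>1$ or $\ell<\kappa\varepsilon$.

In the remaining case, $Z=0$, $\beta\le1$ and $\ell\ge\kappa\varepsilon$. By (10), the trajectories with $\Psi(x)\le t/8$ lie in $[-R_0,R_0]$, where $U\le yU'\le C\varphi U'$. They contribute at most $CF_1\le C$ to $E$. The other trajectories satisfy $|X_t(x)|\le\max(R_0,|x|)$. Since $\rho_0\in\mathcal P_2$, they contribute at most $1$ once $t$ is large. So in this case $\mathcal L\le C_3$ for a constant $C_3$.

Thus, for almost every large $t$, $\mathcal L>C_3$ implies $\dot{\mathcal L}\le-\varepsilon^2$. Consequently $\mathcal L\le C_3$ for large $t$. By (9), for large $t$,
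$$E,\ Z,\ |L|\le C,\qquad \ell\ge c\varepsilon,\qquad |p|,|q|\le C\varepsilon.$$
This proves part 1. Since $Z$ is bounded, (10) proves part 2. It also shows that every trajectory eventually stays in $[-R_1,R_1]$ for a constant $R_1$.

*Step 3: confinement at scale $\varepsilon$.* Consider a trajectory $x>q$ at large times, and let $z=(x-p)/\ell$. Then $\frac d{dt}\log z=(x-q)\,v[p,q,x]$. If $z$ exceeds a large constant, then $x/\varepsilon$ is large and $x/2\le x-q\le2x$. By (4), and since $0<x\le R_1$,
$$v[p,q,x]\le v_*[0,0,x]+C(\beta+\varepsilon)\le-cx+C(\beta+\varepsilon).$$
Young's inequality gives $\frac d{dt}\log z\le-cx^2+C_4(\beta^2+\varepsilon^2)$. By Lemma A.2,
$$\frac d{dt}\big(\log z+2C_4L\big)\le-cx^2+C\varepsilon^2\le-\varepsilon^2$$
whenever $z$ exceeds a sufficiently large constant. Since $|L|\le C$, eventually $z\le C$, and so $x\le C\varepsilon$. Trajectories below $p$ are treated in the same way. $\square$

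We now use (3). Its second integral is $3(1-\theta)+O(x^2+S)$. Its first integrand is non-positive unless $y$ lies between $0$ and $x$, and is then at most $\Lambda\varepsilon^{-2}x^4$. Hence, for $\theta>1$ and any $\rho$ with $E\le C$,
$$v'''+3v'\le-3(\theta-1)+C\varepsilon^2\le-(\theta-1)\qquad\text{on }J.\tag{11}$$
The bound $E\le C$ also bounds $v$ and $v'$ on $\mathbb R$ by $C/\varepsilon$.

**Lemma A.5 (Cross ratios).** *Suppose that, for large $t$, four trajectories $x_1<x_2<x_3<x_4$ have bounded velocities and lie in an interval $I\subset[-1,1]$.*

1. *If $v'''+3v'\le-c$ on $I$ for large $t$, then $(x_2-x_1)(x_4-x_3)\to0$.*
2. *If $v'''+3v'\ge c$ on $I$ for large $t$, then $x_3-x_2\to0$.*

*Proof.* Let $\zeta=T(x)=\frac2{\sqrt3}\tan\frac{\sqrt3x}2$, which is bi-Lipschitz on $[-1,1]$. In this coordinate the velocity is $\tilde v(T(x))=T'(x)v(x)$. Differentiating three times gives
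$$\tilde v'''(T(x))=\cos^4\!\Big(\frac{\sqrt3x}2\Big)\,(v'''+3v')(x).\tag{12}$$
The cross ratios
$$P_1=\frac{(\zeta_3-\zeta_2)(\zeta_4-\zeta_1)}{(\zeta_3-\zeta_1)(\zeta_4-\zeta_2)},\qquad P_2=\frac{(\zeta_2-\zeta_1)(\zeta_4-\zeta_3)}{(\zeta_3-\zeta_1)(\zeta_4-\zeta_2)}$$
are positive and sum to one. From $\frac d{dt}\log|\zeta_i-\zeta_j|=\tilde v[\zeta_i,\zeta_j]$ we obtain
$$\begin{aligned}\frac d{dt}\log P_1&=-(\zeta_2-\zeta_1)(\zeta_4-\zeta_3)\,\tilde v[\zeta_1,\zeta_2,\zeta_3,\zeta_4],\\ \frac d{dt}\log P_2&=(\zeta_3-\zeta_2)(\zeta_4-\zeta_1)\,\tilde v[\zeta_1,\zeta_2,\zeta_3,\zeta_4].\end{aligned}$$
Both logarithms are bounded above. So $(\zeta_2-\zeta_1)(\zeta_4-\zeta_3)$ is integrable at infinity in the first case, and $(\zeta_3-\zeta_2)^2$ is in the second. These functions are Lipschitz in time, so they tend to zero. $\square$

**Lemma A.6.** *Let $\theta>0$. Suppose that, for large $t$, $\rho_t$ is supported in $[-R,R]$ with $R\le1$, and $E\le C$. Then $|\int U'\,d\rho_t|\le CR$ for large $t$. If moreover $U=x^2/(2\varepsilon^2)$ and $\rho_t$ is not a point mass, then $|\mathrm{Var}(\rho_t)/\varepsilon^2-1|\le CR^2$ for large $t$.*

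*Proof.* Let $A=\int U'\,d\rho_t$ and $B=\int yU'\,d\rho_t\le2\Lambda E$. For $|x|,|y|\le R$ we have $|K(x-y)-K(x)|\le2R|y|$, so $v(x)=-K(x)A+O(R)$. Thus
$$\dot A=-A\int U''K\,d\rho_t+O(R\varepsilon^{-2}),\qquad \int U''K\,d\rho_t\ge\tfrac12\varepsilon^{-2},$$
which proves the first claim.

Next, $\varphi(x-y)=\varphi(x)-y+O(R^2|y|)$ gives $v'=1-B+O(R^2)$ on $[-R,R]$. In the Gaussian case, $B=\mathrm{Var}(\rho_t)/\varepsilon^2+\varepsilon^2A^2$. Differentiating $\mathrm{Var}(\rho_t)=\frac12\iint(x-y)^2\,d\rho_t\,d\rho_t$, we get
$$\frac d{dt}\log\mathrm{Var}(\rho_t)=2\big(1-\mathrm{Var}(\rho_t)/\varepsilon^2\big)+O(R^2).$$
The second claim follows. $\square$

***Proof of Theorem 3.1.*** By Lemma A.4, the family $(\rho_t)$ is relatively compact in $W_2$, and its set $\Omega$ of limit points as $t\to\infty$ consists of measures supported in $J$. Convergence in $W_2$ implies locally uniform convergence of the velocity fields and their derivatives.

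Let $x_t(\tau)$, $0<\tau<1$, be the quantile function of $\rho_t$. For fixed $\tau$ it is a trajectory. It is strictly increasing in $\tau$ because $\rho_0$ has no atoms. If $\rho_{t_n}\to\mu$, then $x_{t_n}$ converges to the quantile function of $\mu$ at every continuity point of the latter. We take $p_t=x_t(\eta)$ and $q_t=x_t(1-\eta)$.

*Step 1: every limit point has two atoms.* Suppose that the support of some $\mu\in\Omega$ contains three points. Choose continuity points $\tau_1<\dots<\tau_4$ whose quantiles lie near the first, second, second and third of these points, respectively. The four trajectories $x_t(\tau_i)$ then contradict Lemma A.5, which applies by Lemma A.4 and (11).

By (5) and Lemma A.4, every $\mu\in\Omega$ therefore has the form $w\delta_a+(1-w)\delta_b$, where $\eta\le w\le1-\eta$ and $(a,b)$ lies in the compact convex set
$$\mathcal D=\{(a,b)\in J^2:b-a\ge c\varepsilon\}.$$

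*Step 2: every limit point lies on a solution defined for all real times.* Put $a_t=x_t(\eta/2)$ and $b_t=x_t(1-\eta/2)$, and let $\rho_{t_n}\to w\delta_a+(1-w)\delta_b$. Then $x_{t_n}(\tau)-a_{t_n}\to0$ for $\tau<w$, and $x_{t_n}(\tau)-b_{t_n}\to0$ for $\tau>w$. By Grönwall's inequality, the same holds at the times $t_n+t$ for every fixed $t\in\mathbb R$.

By Arzelà-Ascoli, a subsequence of $(a_{t_n+t},b_{t_n+t})$ converges locally uniformly to a curve $(a(t),b(t))$ in $\mathcal D$. Passing to the limit in the integral form of (1), we see that $w\delta_{a(t)}+(1-w)\delta_{b(t)}$ is a solution for all $t\in\mathbb R$.

*Step 3: for each $w$ there is at most one such solution, and it is constant.* Use the coordinates $s=a+b$ and $l=b-a$, and define
$$H(s,l)=2wU(a)+2(1-w)U(b)-\int_\varepsilon^l\frac{\psi}{1-K},\qquad \chi(l)=\frac{(2w-1)\psi(l)}{1+K(l)}.$$
By (2), the two-atom system is
$$\dot s=-(1+K(l))\big(\partial_sH-\chi(l)\big),\qquad \dot l=-(1-K(l))\,\partial_lH.$$
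Since $\mathcal D$ is compact and convex and contains an orbit, it contains an equilibrium $(s_*,l_*)$. This follows from the Poincaré-Bendixson theorem and the fact that every periodic orbit encloses an equilibrium.

Let $\tilde H=H-\chi(l_*)s$, shifted to vanish at its critical point $(s_*,l_*)$. The function $\psi/(1-K)$ is $2/l$ plus a smooth function, so it is decreasing for small $l>0$. Hence $\nabla^2\tilde H\succeq\eta\varepsilon^{-2}I$ on $\mathcal D$, which gives
$$|l-l_*|\le C\varepsilon^2|\nabla\tilde H|,\qquad 0\le\tilde H\le C\varepsilon^2|\nabla\tilde H|^2.$$
Using $|\chi'|\le C$ and $1-K(l)\ge c\varepsilon^2$,
$$\frac d{dt}\tilde H\le-\tfrac12(\partial_s\tilde H)^2-c\varepsilon^2(\partial_l\tilde H)^2+C(l-l_*)^2\le-(c\varepsilon^2-C\varepsilon^4)|\nabla\tilde H|^2\le-c\tilde H.$$
Along a solution that stays in $\mathcal D$ for all $t\in\mathbb R$, the function $\tilde H$ is bounded. This inequality then forces $\tilde H\equiv0$, so the solution equals $(s_*,l_*)$.

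Thus each element of $\Omega$ is a fixed point $\mu_w$ determined by its weight $w$, and its velocity vanishes at both atoms.

*Step 4: only one weight occurs.* Suppose that $\mu_{w_1},\mu_{w_2}\in\Omega$ with $w_1<\tau<w_2$. Then
$$y_t=\frac{x_t(\tau)-a_t}{b_t-a_t}$$
has lower limit $0$ and upper limit $1$. Fix $y\in(0,1)$. There are arbitrarily large times with $y_t=y$ and $\dot y_t\ge0$, and arbitrarily large times with $y_t=y$ and $\dot y_t\le0$.

Along either sequence, every limit of $\rho_t$ has weight $\tau$, since any other weight would force $y_t$ to tend to $0$ or $1$. So the limit is $\mu_\tau$. Writing $a<b$ for its atoms, we have along both sequences
$$\dot y_t\to\frac{v_{\mu_\tau}(a+y(b-a))}{b-a}.$$
This limit must be zero. As $y$ was arbitrary, $v_{\mu_\tau}$ vanishes on $[a,b]$, contradicting (11). This proves part 1.

*Step 5: divergence and variance.* Let $v=v_{\rho_\infty}$. Two distinct trajectories converge to $a$, and the logarithmic derivative of their distance tends to $v'(a)$. Hence $v'(a)\le0$, and likewise $v'(b)\le0$. Since $v(a)=v(b)=0$, equations (11) and (12) give
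$$v'(a)+v'(b)=(T(b)-T(a))^2\,\tilde v[T(a),T(a),T(b),T(b)]\le-c\varepsilon^2.$$
The change of variables formula gives
$$\int\rho_t\log\rho_t=\int\rho_0\log\rho_0-\int_0^t\!\!\int v_{\rho_s}'\,d\rho_s\,ds.$$
The potential energy is bounded, so
$$\mathrm{KL}(\rho_t\,\|\,\pi)/t\to-wv'(a)-(1-w)v'(b)\ge c\varepsilon^2.$$
This proves part 2. Part 3 is Lemma A.6 applied to the constant solution $\rho_\infty$, with $R=C_*\varepsilon$. $\square$

***Proof of Proposition 3.2.*** Let $\rho\ne\delta_0$ be a fixed point. Its quantiles are constant trajectories, so $v$ vanishes on its support. If $\rho$ charges $(0,\infty)$, then $\Phi(x)\to\infty$, and (7) gives $v(x)<0$ for large $x$. Similarly, if $\rho$ charges $(-\infty,0)$, then $v(x)>0$ for large negative $x$. So the support is compact and $v\not\equiv0$. Since $v$ is real analytic, it has finitely many zeros in any compact set. $\square$

***Proof of Theorem 3.3.*** For $\theta>1$, Lemma A.4 gives $x_N-x_1\ge c\varepsilon$ and places all particles in $J$ for large $t$. By (11) and Lemma A.5, $(x_i-x_1)(x_N-x_j)\to0$ whenever $1<i<j<N$. This proves part 1.

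For $\theta<1$, Lemma A.1 gives $\dot E\le-\|u\|^2+C\|u\|$. Thus either $\dot E\le-1$ or $\|u\|\le C$. In the latter case $S\le C\varepsilon^2<1/N$, so all particles lie in $(-1,1)$ and $E\le\Lambda S/(2\varepsilon^2)\le C$. It follows that $E\le C$ for large $t$. All particles then lie in $[-R,R]$, where $R=C\varepsilon\sqrt N\le C\varepsilon_0$.

For $|x|,|y|\le R$ we have $(x-y)^3K(x-y)=x^3K(x)+O(R^2|y|)$. By Lemma A.6, the first integral in (3) is therefore $O(R^2)$ for large $t$. Hence
$$v'''+3v'=3(1-\theta)+O(R^2)\ge1-\theta\qquad\text{on }[-R,R].$$
Lemma A.5, applied to $x_1,x_2,x_{N-1},x_N$, proves part 2. Both variance bounds follow from Lemma A.6. $\square$

***Proof of Theorem 3.4.*** Constants may now also depend on $d$ and $R$. Divide lengths by a further factor $\varepsilon$, so that the unit of length is $\sqrt{\gamma/m}$. Put $\tilde U(z)=U(\varepsilon z)$. Then $I\preceq\nabla^2\tilde U\preceq\Lambda I$, and
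$$v(y)=-\varepsilon^{-2}\int e^{-\varepsilon^2|y-z|^2/2}\nabla\tilde U(z)\,d\rho_t(z)+\int(y-z)e^{-\theta\varepsilon^2|y-z|^2/2}\,d\rho_t(z).$$
For $0<\alpha\le1/R$, define
$$F_t=\frac1d\int z\cdot\nabla\tilde U\,d\rho_t,\qquad R_+(t)=\max_{|x|\le R}|X_t(x)|,\qquad R_\alpha(t)=\min_{\alpha\le|x|\le R}|X_t(x)|.$$
Let $A=8R^3\sqrt{d\Lambda}$. We first work up to the first time, if any, at which $R_+=A$.

*Step 1: expansion.* By uniqueness, $\rho_t$ keeps the symmetries (A2). So odd functions have zero mean, and every invariant matrix is scalar. Taylor expansion gives, for $|y|\le A$,
$$v(y)=\lambda_ty-\frac{\varepsilon^2}2(\theta-F_t)|y|^2y+\varepsilon^4e_t(y),\tag{13}$$
where $\lambda_t=1-F_t+O(\varepsilon^2)$, $e_t(0)=0$ and $\|e_t\|_{C^1}\le C$. Along any non-zero trajectory in this ball,
$$\frac d{dt}\log|y|=\lambda_t-\frac{\varepsilon^2}2(\theta-F_t)|y|^2+O(\varepsilon^4).\tag{14}$$
We have $\int|z|^2\,d\rho_t\le dF_t\le\Lambda\int|z|^2\,d\rho_t$ and $v(z)=(1-F_t)z+O(\varepsilon^2|z|)$. Therefore
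$$\frac d{dt}\log F_t=\Gamma_t(1-F_t)+O(\varepsilon^2),\qquad 1\le\Gamma_t\le1+\Lambda.$$
It follows that $F_t$ stays in $[1/(2dR^2),\,2\Lambda R^2]$. After a time $T_0\le C$ it stays in $[1/2,(1+\theta)/2]$, and eventually $|F_t-1|\le C\varepsilon^2$.

*Step 2: a thin shell.* By (14), for almost every $t$,
$$\frac d{dt}\log\frac{R_+}{R_\alpha}\le-\frac{\varepsilon^2}2(\theta-F_t)(R_+^2-R_\alpha^2)+C\varepsilon^4.$$
Also $R_+^2\ge dF_t/\Lambda\ge c$. So the ratio $R_+/R_\alpha$ grows by at most a factor $e^{C\varepsilon^2}$ before $T_0$. Afterwards, its logarithm decreases at rate at least $\varepsilon^4$ whenever the ratio exceeds $1+C\varepsilon^2$. These constants do not depend on $\alpha$.

For $\alpha=1/R$ the initial ratio is $R^2$, so the ratio stays below $2R^2$. The hypothesis on $\rho_0$ gives $R_{1/R}^2\le2dF_t\le4d\Lambda R^2$. Hence $R_+\le A/2$, and all the estimates above hold for all time.

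For a Gaussian target the covariance is $F_tI$, which proves part 3. Letting $\alpha$ be arbitrary, we see that every trajectory with $0<|x|\le R$ eventually satisfies
$$R_+/(1+C\varepsilon^2)\le|X_t(x)|\le R_+.\tag{15}$$

*Step 3: the hypersurface.* Use the coordinates $\tau=\log|y|$ and $\omega=y/|y|$. In the shell (15), the last term of (13) contributes to $(\dot\tau,\dot\omega)$ a function with Lipschitz constant at most $C\varepsilon^4$. The other terms do not change $\omega$.

For two trajectories in the shell, put $\Delta=|\tau_1-\tau_2|-|\omega_1-\omega_2|$. At almost every large time with $\Delta>0$,
$$\dot\Delta\le-(c\varepsilon^2-C\varepsilon^4)|\tau_1-\tau_2|\le-c\varepsilon^2\Delta.$$
Thus $\limsup\Delta\le0$. By dominated convergence, any two points in the support of a limit point satisfy $|\tau_1-\tau_2|\le|\omega_1-\omega_2|$. The support is therefore the graph of a 1-Lipschitz function $\tau(\omega)$ over a subset of the sphere, with oscillation at most $C\varepsilon^2$ by (15). Extend this function to the whole sphere without increasing its Lipschitz constant or its oscillation, and take $f=e^\tau$. This proves part 1.

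*Step 4: the divergence.* By (13) and (14), along non-zero trajectories,
$$\nabla\cdot v=d\,\frac{\mathrm d}{\mathrm dt}\log|y|-\varepsilon^2(\theta-F_t)|y|^2+O(\varepsilon^4).$$
Integrate in time and against $\rho_0$, using $\int|y|^2\,d\rho_t\ge c$. This gives
$$\int\rho_t\log\rho_t\ge\int\rho_0\log\rho_0-d\int\log\frac A{|x|}\,d\rho_0-C+c\varepsilon^2t.$$
Both integrals on the right are finite, because $\rho_0$ is bounded and compactly supported. Since $V\ge0$, part 2 follows. $\square$
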